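# Implicit Regularization Beyond Folded Concave Penalties in the Over-Parameterized Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent on the parameterization $\beta=w\odot w-v\odot v$ is often described as an implicit folded concave penalty. We show that it can be strictly better than every such penalty. Its iterate is essentially a posterior mean, in which the stopping time encodes the signal amplitude and the initialization encodes the prior odds. For sparse normal means, we determine the minimax risk to second order at every signal-to-noise ratio and prove that a rescaled iterate attains it. This closes a gap left by Guo, Weng and Maleki. For the single index model with Gaussian design, we find the best achievable squared cosine with the true direction, including its constant, over an explicit range of sparsity levels and sample sizes. Gradient descent attains it without knowing the link. When the signal-to-noise ratio diverges but stays below $\frac23\log(p/s)$, every folded concave penalty loses an unbounded factor. The constant $\frac23$ is sharp.

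## 1 Introduction

Gradient descent from a small initialization often regularizes an over-parameterized model without any penalty. For sparse linear regression, Zhao et al. (2019) and Vaškevičius et al. (2019) proved that early stopping on a Hadamard parameterization gives the optimal rate. Fan, Yang and Yu (2020) extended this to the single index model $y=f(\langle x,\beta^*\rangle)+\xi$, where $f$ is unknown and $\beta^*\in\mathbb R^p$ is an $s$-sparse unit vector.

Their estimator has an oracle rate, so they interpret it as the counterpart of a folded concave penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). Yet it beats SCAD in their simulations. Rates with unspecified constants cannot distinguish the two approaches, which leads to the following question:

> *Does implicit regularization only imitate a folded concave penalty, or can it reach an accuracy that no such penalty reaches?*

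In this work, we answer the question through sharp asymptotics. Let $\epsilon=s/p\to0$ and $L=\log(1/\epsilon)$, and let $\nu^2$ be the signal-to-noise ratio per active coordinate. Our contribution is three-fold.

First, we give one formula for the minimax risk of sparse normal means, valid to second order for every $\nu\in(0,\infty]$. Gradient descent attains it (Theorem 3.1).

Second, we locate where penalties fall short. If $1\ll\nu^2\le(\frac23-\tau)L$, any folded concave penalty captures only a fraction $O(\log\nu/\nu)$ of the achievable reduction in risk. If $\nu^2/L\to r\in(\frac23,2)$, a suitable one captures all of it (Theorem 3.2).

Third, we carry these results to the direction in the single index model, with a converse that holds for all estimators (Theorems 4.2–4.4). The separation is of second order in the risk, but of first order in the squared cosine.

### 1.1 Related Works

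Donoho et al. (1992) found the leading term $2sL$ of the sparse minimax risk, and Johnstone (1994) studied higher order terms.

The closest work is Guo, Weng and Maleki (2022), who introduced the parameter space of §3. They found the second order term when $\nu\to0$ and when $\nu^2\gg L$, where it is attained by linear shrinkage and by hard thresholding, respectively. For $1\ll\nu^2\ll L$, they showed that the best improvement over the zero estimator is at most $(\frac12+o(1))s\epsilon\nu^2e^{\nu^2}$, and that the elastic net comes within a factor of order $\nu$. They removed this gap only under an added bound on $\|\theta\|_\infty$. The same gap appears for linear regression in Ghosh et al. (2025). Theorem 3.1 closes it for normal means, and also covers $\nu\asymp1$ and $\nu^2\asymp L$.

Risk bounds for early stopping, such as those cited above and those of Wegel et al. (2025), hold up to constant factors. Logistic trajectories and the $\sinh$ link for these dynamics appear in Saxe et al. (2014) and Woodworth et al. (2020).

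We also borrow several proof devices. Independent block priors and supporting-line bounds are standard in minimax theory (Johnstone, 2019). Our converse views the design given the responses as a negatively spiked model, as in Brennan and Bresler (2020). It then uses a second moment argument in the style of Banks et al. (2018) and Reeves et al. (2019).

### 1.2 Notation

All limits are taken as $\epsilon\to0$, and $\nu$ may vary arbitrarily along the sequence. The letter $\tau$ denotes any fixed positive number, and $c,C$ are positive constants. We write $\phi$ and $\Psi$ for the standard normal density and upper tail, $g$ for a standard normal variable or vector, and $\sigma(u)=e^u/(1+e^u)$. For scalar $\theta$, $\mathbb E_\theta$ is expectation under $z\sim N(\theta,1)$. Scalar functions act on vectors entrywise.

### 1.3 Roadmap

We describe the algorithm in §2, treat normal means in §3, and treat the single index model in §4. All proofs are in the appendices.

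## 2 Preliminaries

### 2.1 Over-Parameterized Gradient Descent

Given $z\in\mathbb R^p$, the algorithm of Fan et al. (2020) for the loss $\|\beta\|^2-2\langle\beta,z\rangle$ starts from $w_0=v_0=\alpha\mathbf 1$ and iterates
$$w_{t+1}=w_t+\eta(z-\beta_t)\odot w_t,\qquad v_{t+1}=v_t-\eta(z-\beta_t)\odot v_t,\tag{2.1}$$
where $\beta_t=w_t\odot w_t-v_t\odot v_t$.

**Lemma 2.1.** *Let $m=2\eta T$. Suppose that $2\alpha^2m\le\gamma$ and $T\ge(1+m\|z\|_\infty)^3/\gamma$, where $\gamma$ is below a small absolute constant. Then, for $z_j\neq0$,*
$$\frac1{\beta_{T,j}}=\frac1{z_j}+\frac{e^{O(\gamma)}}{2\alpha^2\sinh(mz_j)}.$$

### 2.2 The Bayes Rule

Define
$$m_*=\sqrt{2\log(2/\epsilon)}-\sqrt{\log(L/4\pi)},\qquad m=\min\{\nu,m_*\},\qquad\omega=\epsilon e^{-m^2/2},$$
$$z_0=\frac m2+\frac{\log(2/\epsilon)}m,\qquad d=\min\{z_0-m,\,m\}.$$
Put prior masses proportional to $1,\epsilon/2,\epsilon/2$ on $\theta=0,m,-m$, and observe $z\sim N(\theta,1)$. The posterior mean $b(z)$ satisfies
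$$\frac1{b(z)}=\frac1{m\tanh(mz)}+\frac1{m\omega\sinh(mz)}.$$
This is the formula of Lemma 2.1 with $m\tanh(mz)$ in place of $z$. The accuracy of $b$ is measured by
$$\rho=\frac{\mathbb E_m b(z)}m=\epsilon e^{-m^2}\,\mathbb E\frac{\sinh^2(mg)}{1+\omega\cosh(mg)}.\tag{2.2}$$

**Lemma 2.2.** *We have $\rho\to0$ and $\rho\le\epsilon\sinh(m^2)$, and $\rho\gtrsim\epsilon$ if $m\gtrsim1$. Moreover,*
$$\rho\sim\epsilon\sinh(m^2)\ \text{ if }m^2\le(\tfrac23-\tau)L,\qquad \rho\sim\frac{\pi\phi(d)}{m\sin(\pi d/m)}\ \text{ if }m^2\ge(\tfrac23+\tau)L.$$

The comparison suggests how to tune (2.1). Let $k=m/(m+d)\in[\frac12,1]$ if $\nu\le m_*$, and $k=1$ otherwise. With $\gamma=2m^2\omega$, we set
$$\alpha^2=\frac{m\omega}{2k},\qquad T=\Big\lceil\frac{(1+m\|z\|_\infty)^3}{\gamma}\Big\rceil,\qquad\eta=\frac m{2T},\qquad\hat\theta=k\beta_T.\tag{2.3}$$
As in Guo et al. (2022), the tuning uses $s$ and $\nu$. The factor $k$ does not affect the direction of the estimate.

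## 3 Main Results for Sparse Normal Means

We observe $z=\theta+g$, where $\theta$ lies in
$$\Theta=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|_2^2\le s\nu^2\}.$$
Write $R(\tilde\theta)=\sup_\Theta\mathbb E\|\tilde\theta-\theta\|^2$ and $R^*=\inf_{\tilde\theta}R(\tilde\theta)$.

### 3.1 Minimax Risk

**Theorem 3.1.** *For every sequence $s\ge1$ and $\nu\in(0,\infty]$ with $s/p\to0$, both $R^*$ and $R(\hat\theta)$ equal*
$$sm^2\{1-(1+o(1))\rho\}.$$

By Lemma 2.2, the formula has three phases.

- If $\nu^2\le(\frac23-\tau)L$, then $s\nu^2-R^*\sim s\epsilon\nu^2\sinh(\nu^2)$. Thus the lower bound of Guo et al. (2022) is sharp.
- If $\nu^2/L\to r\in(\frac23,2)$, then $\rho=\epsilon^{(2-r)^2/(8r)+o(1)}$.
- If $\nu\ge m_*$, then $R^*/s=2L-2\sqrt{2L\{\log(L/4\pi)+2+o(1)\}}$.

The idea of the proof is as follows. For large $m$, nearly all of the benefit of the Bayes rule comes from $|z|=m+d+O(1)$. There $k|z|\approx m$, so gradient descent and the Bayes rule agree. For larger observations, gradient descent grows linearly while the Bayes rule saturates, and this protects it against unequal signal sizes.

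### 3.2 Comparison with Folded Concave Penalties

We call $P$ a *folded concave penalty* if it is concave and nondecreasing on $[0,\infty)$ with $P(0)=0$. Let $\psi_P(z)$ be any minimizer of $\frac12(z-u)^2+P(|u|)$ over $u$. The class contains the Lasso, SCAD, MCP and the $\ell_q$ penalties with $0\le q\le1$. Adding a ridge term, as in the elastic net, gives a multiple of another $\psi_P$.

**Theorem 3.2.**

*(a) If $\nu\to\infty$ and $\nu^2\le(\frac23-\tau)L$, then for all $P$ and all $a\ge0$,*
$$s\nu^2-R(a\psi_P)\le C\,\frac{\log\nu}{\nu}\,(s\nu^2-R^*).$$

*(b) If $\nu^2/L\to r\in(\frac23,2)$, there is a $P$ with $s\nu^2-R(k\psi_P)\sim s\nu^2-R^*$.*

*(c) If $\nu^2\ge2L$ and $\psi_P$ is Lipschitz with a bounded constant, then $R(\psi_P)\ge s(2L-C\sqrt L)$.*

Parts (a) and (b) show that the analogy with folded concave penalties breaks down at $\nu^2=\frac23L$. Below this point, the optimal rule grows like $e^{\nu z}$ across a window of constant width. A folded concave rule can follow such growth only over a width of order $\log\nu/\nu$.

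Part (c) covers the Lasso, and SCAD and MCP with a fixed concavity parameter. For strong signals, their risk exceeds that of gradient descent by at least a multiple of $s\sqrt{L\log L}$.

## 4 Main Results for the Single Index Model

We observe $n$ independent copies of $(x,y)$, and $\beta^*$ is an $s$-sparse unit vector. Let
$$\mu=\frac{\mathbb E[y\langle x,\beta^*\rangle]}{\sqrt{\mathbb Ey^2}},\qquad\nu^2=\frac{n\mu^2}s,\qquad z=\frac{\sum_iy_ix_i}{(\sum_iy_i^2)^{1/2}}.$$
The numerator of $\mu$ is $\mathbb Ef'(\langle x,\beta^*\rangle)$ whenever Stein's identity applies. Since $z$ is a multiple of $n^{-1}\sum_iy_ix_i$, running (2.1) on $z$ is the algorithm of Fan et al. (2020) with rescaled $\alpha$ and $\eta$.

**Assumption 4.1.** We have $x\sim N(0,I_p)$, and $\xi$ is independent of $x$. The link and the noise law are fixed, with $\mathbb Ey^4<\infty$ and $\mu>0$. In addition, $\nu\gtrsim1$ and $s\rho^2/L^2\to\infty$.

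The last condition makes the angle concentrate. It holds for all $\nu\gtrsim1$ if $s\ge p^{2/3+\tau}$. For $\nu\ge m_*$, it only requires $s\gg L^3\log L$.

**Theorem 4.2.** *Under Assumption 4.1 and the tuning (2.3), uniformly in $\beta^*$,*
$$\sin^2\angle(\beta_T,\beta^*)\le\frac{m^2}{\nu^2}\{1-(1-o_P(1))\rho\}.$$

For $\nu\ge m_*$, the bound is $(2+o_P(1))s\log(p/s)/(n\mu^2)$, which sharpens the worst-case rate $O(s\log p/n)$ of Fan et al. (2020). For $\nu\le m_*$, it reads $\cos^2\angle(\beta_T,\beta^*)\ge(1-o_P(1))\rho$. We next show that no method can guarantee more over all links with the same $\mu$.

**Theorem 4.3.** *Let $y=\mu\langle x,\beta^*\rangle+\sqrt{1-\mu^2}\,g$ with $\mu<1$. Suppose that Assumption 4.1 holds, that $\nu\le m_*$, and that*
$$B:=\frac n{2s}\log\frac1{1-\mu^4}\le(1-\tau)\log\frac1\rho.\tag{4.1}$$
*There is a prior on $s$-sparse unit vectors under which every estimator $\tilde\beta$ based on the full data satisfies $\cos^2\angle(\tilde\beta,\beta^*)\le(1+o_P(1))\rho$.*

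If $\mu^2\le0.7$, condition (4.1) holds throughout $\nu^2\le\frac23L$, because then $B\le0.49\nu^2$ and $\log(1/\rho)\ge\nu^2/2$. For each $r<2$, it holds throughout $\nu^2\le rL$ when $\mu$ is below a constant depending on $r$.

**Theorem 4.4.** *Under Assumption 4.1, suppose that $\nu\to\infty$, that $\nu^2\le(\frac23-\tau)L$, and that $\beta^*$ has $s$ entries equal to $\pm s^{-1/2}$. Then*
$$\sup_{P:\ \psi_P(z)\ne0}\cos^2\angle(\psi_P(z),\beta^*)=O_P\Big(\rho\,\frac{\log\nu}\nu\Big).$$

The supremum is taken after seeing the data. It therefore covers cross-validation, and even a penalty chosen with knowledge of $\beta^*$.

## 5 Conclusion

We have shown that over-parameterized gradient descent behaves as a Bayes rule that adapts to large coordinates. After rescaling, it is second order minimax for sparse normal means at every signal strength. For diverging signal strengths below $\frac23\log(p/s)$, no folded concave penalty can reproduce it. Data-driven tuning with the same sharp guarantee remains open, as does the optimal angle when (4.1) fails.

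## A Proofs of the Results in §3

It suffices to argue along subsequences. We therefore assume that either $m$ is bounded, or $m\to\infty$ and $d/m$ converges.

Put $d_0=z_0-m$. Both $d_0$ and $md_0$ decrease in $m$, and $d_0^2=\log(L/4\pi)+o(1)$ at $m=m_*$. Hence
$$d_0\to\infty,\qquad md_0\ge\sqrt L,\qquad m\phi(d_0)\le2+o(1),\tag{A.1}$$
and $m\phi(d_0)\to2$ if $m=m_*$. We often use the identity $\omega e^{mz}/2=e^{m(z-z_0)}$.

Define
$$Q(z)=\frac{m\omega\sinh(mz)}{kz},\qquad\delta(z)=\frac{kzQ(z)}{1+Q(z)}.$$
The function $\delta$ is odd and increasing, and $\delta(z)/z\le k$ increases in $|z|$. Lemma 2.1 gives $|\hat\theta_j|\le k|z_j|$ and
$$|\hat\theta_j-\delta(z_j)|\le C\gamma\min\Big\{|\delta(z_j)|,\frac{|z_j|}{1+Q(z_j)}\Big\}.\tag{A.2}$$
If $m\gtrsim1$, then $m^2\omega\gtrsim\epsilon^2$, so $Q\ge m|z|$ once $m|z|\ge CL$. Since also $|Q'/Q|\le m$, we get
$$m|z|/(1+Q)\le CL,\qquad0\le\delta'\le CL.\tag{A.3}$$
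When $m=m_*$, we have $\gamma=\epsilon^{2-o(1)}$, and so
$$\|\hat\theta-\delta(z)\|\le C\gamma L\sqrt p=o(\sqrt s\,m\rho).\tag{A.4}$$

### A.1 Proof of Theorem 3.1

The *block prior* takes $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Independently in each block, it sets one uniformly chosen coordinate to $\pm m$ with a random sign. All other coordinates are zero.

**Lemma A.1.** *Let $m^2\zeta$ be the inner product of two conditionally independent draws from the posterior of one block. Then $0\le\mathbb E\zeta\le(1+o(1))\rho$ and $\mathbb E\zeta^2\le(1+o(1))(\rho+\epsilon)$.*

**Lemma A.2.** *Suppose $m\to\infty$, and let $G(\theta)=\mathbb E_\theta[2\theta\delta-\delta^2]$. Then $G(m)-\epsilon^{-1}\mathbb E_0\delta^2\sim m^2\rho$. Moreover, there is a $\kappa\in[0,1]$, equal to $1$ if $\nu>m_*$, such that uniformly in $\theta\in\mathbb R$,*
$$G(\theta)\ge G(m)+\kappa(\theta^2-m^2)-o(m^2\rho).\tag{A.5}$$

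These are proved in §A.2 and §A.3.

**Step I: Lower bound.** The block prior is supported on $\Theta$ and has Bayes risk $sm^2(1-\mathbb E\zeta)$. Lemma A.1 gives the lower bound.

For the upper bound, fix $\theta\in\Theta$ and a set $S$ of exactly $s$ coordinates containing its support.

**Step II: Upper bound when $m\to\infty$.** Lemma A.2 gives
$$\begin{aligned}\mathbb E\|\delta(z)-\theta\|^2&\le\|\theta\|^2-\sum_{j\in S}G(\theta_j)+p\,\mathbb E_0\delta^2\\&\le(1-\kappa)\|\theta\|^2+\kappa sm^2-(1-o(1))sm^2\rho.\end{aligned}$$
Either $m=\nu$ or $\kappa=1$, so this is at most $sm^2\{1-(1-o(1))\rho\}$.

It remains to replace $\delta(z)$ by $\hat\theta$, for which we need their $L^2$ distance to be $o(\sqrt s\,m\rho)$. If $m=m_*$, this is (A.4). Otherwise $\mathbb E\|\delta(z)\|^2\le4sm^2$, and it follows from (A.2) because $\gamma=o(\epsilon)=o(\rho)$.

**Step III: Upper bound when $m$ is bounded.** Here $m=\nu$ and $k=\frac12$. Let $h(z)=m\omega\sinh(mz)$ and $U=\epsilon m^2\sinh(m^2)\asymp\epsilon m^4$. Since $\delta=h/(1+2h/z)$, (A.2) gives
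$$|\hat\theta_j|\le(1+o(1))|h(z_j)|,\qquad|\hat\theta_j-h(z_j)|\le C\epsilon^2m^4|z_j|\cosh^2(mz_j).$$
The coordinates outside $S$ thus contribute at most $(1+o(1))p\,\mathbb E_0h^2=(1+o(1))sU$ to the risk.

For $j\in S$, take $\theta_j\ge0$ by symmetry and let $G_j=\mathbb E[2\theta_j\hat\theta_j-\hat\theta_j^2]$. We have $2\theta_j\mathbb E_{\theta_j}h=F(\theta_j^2)$, where $F(u)=2\epsilon m\sqrt u\sinh(m\sqrt u)$ is convex. Its tangent at $m^2$ is $2U+\kappa(u-m^2)$, with $0\le\kappa\le C\epsilon m^2$. For any constant $K$, it follows that when $m\theta_j\le K$,
$$G_j\ge2U+\kappa(\theta_j^2-m^2)-C_K\epsilon^2m^4(1+\theta_j^2).\tag{A.6}$$

Now let $m\theta_j>K$, with $K$ large enough that $\theta_j\ge1$. On $0\le z_j\le2\theta_j$, the integrand of $G_j$ is at least $\theta_j\hat\theta_j\ge0$. The event $\theta_j\le z_j\le2\theta_j$ has probability at least $\frac13$, and on it $\hat\theta_j\ge\frac14\min\{\theta_j/2,h(\theta_j)\}$. Outside $[0,2\theta_j]$ we have $\theta_j\le|g_j|$ and $|z_j|\le2|g_j|$, so that region contributes $O(\epsilon m^2)$. Hence, for large $K$,
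$$G_j\ge\frac{\theta_j^2}{12}\min\Big\{\frac12,\ m^2\omega\frac{\sinh K}K\Big\}-C\epsilon m^2\ge\kappa\theta_j^2.$$
The tangent is at most $F(0)=0$ at the origin, so (A.6) holds here too.

Summing (A.6) over $S$ and using $\|\theta\|^2\le sm^2$ bounds the risk by $sm^2-(1-o(1))sU$. Finally, $U\sim m^2\rho$. This step applies verbatim to $\delta(z)$. ∎

### A.2 Proof of Lemma A.1

Let $\Sigma=\omega\sum_{j=2}^M\cosh(mg_j)$. We may replace one posterior draw by the true parameter. Changing measure to $\theta=0$ then gives
$$\mathbb E\zeta=\epsilon e^{-m^2}\mathbb E\frac{\sinh^2(mg_1)}{\Sigma+\omega\cosh(mg_1)},\qquad\mathbb E\zeta^2=\epsilon e^{-m^2}\mathbb E\frac{\cosh^2(mg_1)}{\Sigma+\omega\cosh(mg_1)}.$$
By (2.2) and independence, it suffices to show that $\mathbb E\max\{1,1/\Sigma\}\to1$.

Keep only the terms of $\Sigma$ with $|g_j|\le m+d_0/2$. Each is at most $2e^{-md_0/2}$, and their sum has mean
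$$(M-1)\epsilon\,\mathbb P(|m+g|\le m+d_0/2)\to1.$$
For fixed $u>0$, Chernoff's bound and (A.1) give $\mathbb P(\Sigma\le1-u)\le\exp(-cu^2e^{\sqrt L/2})$. Since always $1/\Sigma\le1/((M-1)\omega)\le4e^L$, the claim follows. ∎

### A.3 Proof of Lemma A.2

Here $d\to\infty$. As $G$ is even, we take $\theta\ge0$.

**Step I: A log-concave family.** Let $H(\theta)=\int_0^\infty\delta(z)\phi(z-\theta)\,dz$. Let $\mathsf P_\theta$ be the law on $(0,\infty)$ with density $\delta(z)\phi(z-\theta)/H(\theta)$, and let $\mathsf E_\theta$ be its expectation.

The function $1/\delta$ is a sum of two log-convex functions, so $\delta$ is log-concave on $(0,\infty)$. The density is therefore $e^{-V}$ with $V''\ge1$, and it vanishes at $0$. If $\hat z$ is its mode, then $(z-\hat z)V'(z)\ge(z-\hat z)^2$. Integration by parts gives
$$\mathsf E_\theta(z-\hat z)^2\le1,\qquad\mathsf E_\theta(z-\hat z)^4\le3.$$
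Consequently, $(\log H)'=\mathsf E_\theta z-\theta$ has derivative in $[-1,0]$. It is nonnegative because $\delta$ increases.

The mode solves
$$z-\theta=\frac1z+\frac{m\coth(mz)-1/z}{1+Q(z)}.$$
On $[m,z_0-1]$ we have $Q\le2e^{-m}$, so the right side is at least $m-o(1)$. It is always at most $m+1/z$. If $z_0\le2m$, it is $o(1)$ at $z_0+1$, where $Q\gtrsim e^m$.

Thus $\hat z\ge\min\{z_0,\theta+m\}-1$ for $\theta\ge m$, and $|\hat z-m-d|\le1$ for $\theta=m$. We conclude that
$$|(\log H)'(m)-d|\le2,\qquad(\log H)'(\theta)\ge\min\{z_0-\theta,m\}-2\quad(\theta\ge m).\tag{A.7}$$

Uniformly in $\theta\ge m-1$, we have $\mathsf E_\theta\delta\le k(\theta+d+3)\le(1+o(1))\theta$. When $k=1$, this uses $d=o(m)$. Chebyshev's inequality gives $\mathsf E_\theta[(2\theta+\delta)e^{-2\theta z}]=o(\theta)$, which controls the contribution of negative $z$ to $G$. Hence
$$G(\theta)=H(\theta)\{2\theta-\mathsf E_\theta\delta-o(\theta)\},\qquad(1-o(1))\theta H(\theta)\le G(\theta)\le2\theta H(\theta).\tag{A.8}$$
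In the same way, $\mathbb E_m\delta^2\le(1+o(1))G(m)$.

**Step II: Comparison with the Bayes rule.** Let $\|\cdot\|_w$ be the $L^2$ norm with weight $\epsilon^{-1}(1+\omega\cosh mz)\phi(z)$. Completing the square gives
$$G(m)-\epsilon^{-1}\mathbb E_0\delta^2=\|b\|_w^2-\|\delta-b\|_w^2,\qquad\|b\|_w^2=m^2\rho.$$
With $J=b/\delta$, we have
$$\|b\|_w^2=mH(m)\,\mathsf E_m[J(1-e^{-2mz})],$$
$$\|\delta-b\|_w^2=mH(m)\,\mathsf E_m[(J+J^{-1}-2)(1-e^{-2mz})].$$
The ratio $J=(1+Q)/(1+\omega\cosh mz)$ lies between $1$ and $m\tanh(mz)/(kz)$. By Step I, $J\to1$ in $\mathsf P_m$-probability. Moreover,
$$(J+J^{-1})(1-e^{-2mz})\le6+2z/m+2m^2\,\mathbf 1\{z\le m/2\}.$$
The right side is uniformly integrable, since $\mathsf P_m(z\le m/2)\le48/m^4$. Therefore $H(m)\sim m\rho$ and $\|\delta-b\|_w^2=o(m^2\rho)$. This proves the first claim and shows that $G(m)\asymp m^2\rho$.

**Step III: The slope.** Let $\kappa_0=G(m)d/(2m)$.

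If $\lim d/m>0$, then $d_0\asymp z_0\gtrsim m$. By (C.1) below, $\rho\le2e^{-cmz_0}$, and so $\kappa_0=o(m/z_0)$.

If $d/m\to0$, then $k\to1$ and $\rho\sim\phi(d)/d$. Writing $\sigma=\sigma(m(z-z_0))$, we have $b\le m\sigma$ on $z>0$. It follows that
$$\epsilon^{-1}\mathbb E_0b^2\le m^2\,\mathbb E_m[\sigma(1-\sigma)]\lesssim m\phi(d)=o(m^2\rho).$$
Step II now gives $G(m)\sim m^2\rho$, so $\kappa_0\sim m\phi(d)/2$.

Set $\kappa=\min\{\kappa_0,2k-k^2\}$ if $\nu\le m_*$, and $\kappa=1$ otherwise. By (A.1), in every case $\kappa\sim\kappa_0$ and $\kappa\le2k-k^2$.

**Step IV: The supporting line.** Let $\ell(\theta)=G(m)+\kappa(\theta^2-m^2)$ and $u=d(\theta-m)$. We check (A.5) on four ranges.

*(i) $u<-9$.* Here $\ell(\theta)\le-3G(m)$. On the other hand,
$$G(\theta)\ge-\mathbb E_\theta\delta^2\ge-\mathbb E_m\delta^2\ge-2G(m).$$

*(ii) $|u|\le9$.* By Step I, $H(\theta)=H(m)e^{u+o(1)}$. The derivative of $\mathsf E_\theta\delta$ is the covariance of $z$ and $\delta$ under $\mathsf P_\theta$, which is $O(m)$. Thus $\mathsf E_\theta\delta=\mathsf E_m\delta+o(m)$, and (A.8) gives $G(\theta)=G(m)(e^u+o(1))$. Since $\ell(\theta)=G(m)(1+u+o(1))$, (A.5) follows from $e^u\ge1+u$.

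*(iii) $u>9$ and $\theta\le z_0-3$.* By (A.7), $(\log H)'\ge d/2-2$ when $\theta-m\le d/2$, and $(\log H)'\ge1$ otherwise. In both cases $(\log H)'\ge1/(\theta-m)$. So $H(\theta)/u$ increases on this range, and (A.8) gives
$$G(\theta)\ge\frac{e^9}{18}\,u\theta H(m),\qquad\text{while}\qquad\ell(\theta)\le6u\theta H(m).$$

*(iv) $\theta>z_0-3$.* We have $H(\theta)\ge\Psi(4)\delta(\theta+4)$ and $\delta(z_0+1)\ge m/2$. Since $\delta(z)/z$ increases, $G(\theta)\ge c(m/z_0)\theta^2$. If $\lim d/m>0$, this is much larger than $\kappa\theta^2\ge\ell(\theta)$.

If $d/m\to0$, the same bound reads $G(\theta)\ge c_1\theta^2$. This exceeds $\ell(\theta)$ when $\theta^2\le(1+c_1/2)m^2$. For larger $\theta$, we have $\theta-z_0\gtrsim\theta$. Outside an event of probability $e^{-c\theta^2}$, we then have $0\le kz-\delta(z)\le z/Q(z)\le e^{-cm\theta}$. Hence
$$G(\theta)=(2k-k^2)\theta^2-O(1),\qquad\text{while}\qquad\ell(\theta)\le(2k-k^2)\theta^2-m^2/2.$$
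This completes the proof. ∎

### A.4 Proof of Theorem 3.2

Any selection $\psi$ of minimizers is nondecreasing, and $0\le\psi(z)\le z$ for $z\ge0$. Let $\lambda=\inf\{z>0:\psi(z)>0\}$. A concave $P$ must be differentiable at a positive minimizer. For $\lambda<z'<z$, this gives
$$z-\psi(z)=P'(\psi(z))\le P'(\psi(z'))\le z'.$$
Thus $\psi(z)\ge z-\lambda$ for $z>\lambda$. Integrating over $[\lambda,\lambda+1/(1+\lambda)]$ yields
$$\int_0^\infty\psi^2\phi\ge c\,\phi(\lambda)/(1+\lambda)^3.\tag{A.9}$$

**Lemma A.3.** *Let $m$ be large. Suppose $0\le\psi(z)\le z$ on $[0,\infty)$ and $\psi=0$ on $[0,\lambda)$. Suppose also that either $\lambda\ge2m+\log m$, or $\psi(z)\ge z-\lambda$ on $(\lambda,\lambda+1)$. Then*
$$\Big(\int_0^\infty\psi(z)\phi(z-m)\,dz\Big)^2\le Ce^{m^2}\,\frac{\log m}m\int_0^\infty\psi^2\phi.$$

*Proof.* We use $\phi(z-m)^2/\phi(z)=e^{m^2}\phi(z-2m)$. If $\lambda\ge2m+\log m$, Cauchy–Schwarz gives the factor $e^{m^2}\Psi(\log m)$. If $\lambda\le5m/4$, the left side is at most $(m+1)^2$, and (A.9) gives the factor $Cm^5e^{25m^2/32}$. Both factors are small enough.

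In the remaining case, split the integral at $\lambda+l$, where $l=8\log m/m$. By Cauchy–Schwarz, the square of the first part is at most $le^{m^2}\int\psi^2\phi$. The second part is at most
$$\int_{\lambda+l}^\infty z\phi(z-m)\,dz\le5\phi(\lambda-m)e^{-lm/4}.$$
By (A.9), its square is at most $Cm^{-1}e^{m^2}\int\psi^2\phi$. ∎

**Part (a).** Let $\theta$ have $s$ entries equal to $\nu$. Optimizing over $a$ gives
$$s\nu^2-\mathbb E\|a\psi(z)-\theta\|^2\le s\nu^2\cdot\frac s{p-s}\cdot\frac{(\mathbb E_\nu\psi)^2}{\mathbb E_0\psi^2}.$$
Now apply Lemma A.3, Theorem 3.1 and $\rho\sim\epsilon e^{\nu^2}/2$.

**Part (b).** Let $D=\delta/k$ and $\lambda=z_0-(\log m)/m$, so that $Q(\lambda)\sim1/m$. For $z\ge\lambda$ we have $Q(z)(mz-2)\ge1$, which implies that $z-D(z)=z/(1+Q)$ decreases. Hence
$$P'(u)=\max\{\lambda,D^{-1}(u)\}-u$$
defines a folded concave penalty. It satisfies $k\psi_P(z)=\delta(z)\mathbf 1\{|z|>\lambda\}$ almost everywhere.

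This truncation lowers $\mathbb E_0\delta^2$ and leaves the argument for range (i) unchanged. Elsewhere it lowers $G(\theta)$ by at most $2\theta H(\theta)\mathsf P_\theta(z\le\lambda)$, and the probability decreases in $\theta$. At $\theta=m-9/d$, we have $H(\theta)\asymp\phi(d)$, and $\phi(z-\theta)\lesssim\phi(z-m)$ for $z>0$. Since $\delta\le me^{m(z-z_0)}$,
$$\mathsf P_\theta(z\le\lambda)\lesssim\int_{-\infty}^{-\log m}e^{(1-d/m)u}\,du\to0.$$
So $G$ loses only a factor $1-o(1)$ on ranges (ii)–(iv), and (A.5) persists. Step II of §A.1 completes the proof.

**Part (c).** If $\lambda^2\le2L-6\log L$, then (A.9) shows that the risk at $\theta=0$ is at least $csL^{3/2}$. Otherwise, take $s$ entries equal to $u=\min\{\lambda,\sqrt{2L}\}$. The Lipschitz bound gives $\mathbb E_u\psi\le C$, so each of these entries has risk at least $u^2-2Cu$. ∎

## B Proofs of the Results in §4

The components of the $x_i$ orthogonal to $\beta^*$ are independent of the responses and the indices $\langle x_i,\beta^*\rangle$. The fourth moment condition gives $\langle z,\beta^*\rangle=\sqrt n\mu+O_P(1)$. On an enlarged probability space, we therefore have
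$$z=\theta+g+\Delta\beta^*,\qquad\theta=\sqrt s\,\nu\beta^*,\qquad\Delta=O_P(1),\tag{B.1}$$
where $\Delta$ may depend on $g$.

### B.1 Proof of Theorem 4.2

By (A.3), $\delta$ is $CL$-Lipschitz. The Gaussian Poincaré inequality, (B.1) and the risk bound for $\delta$ in §A.1 give
$$\|\delta(z)-\theta\|\le\sqrt{sm^2\{1-(1-o(1))\rho\}}+O_P(L).$$
Assumption 4.1 gives $L=o(\sqrt s\,m\rho)$. Since $\sin^2\angle(\delta(z),\beta^*)\le\|\delta(z)-\theta\|^2/\|\theta\|^2$, the claim holds for $\delta(z)$.

If $m=m_*$, it transfers to $\hat\theta$ by (A.4). Otherwise, by (A.2), passing to $\hat\theta$ changes the cosine by $O(\gamma)=o(\sqrt\rho)$. ∎

### B.2 Proof of Theorem 4.3

Let $\sqrt s\,\nu\beta^*$ follow the block prior, and write $\beta=\beta^*$.

**Step I: Reduction.** The response vector $Y$ is independent of $\beta$. Given $Y$ and $\beta$, the $x_i$ are independent with laws $N(\mu y_i\beta,I-\mu^2\beta\beta^\top)$. Rotate the sample by an orthogonal matrix with first row $Y/\|Y\|$. This gives $z\sim N(\mu\|Y\|\beta,I-\mu^2\beta\beta^\top)$ and, independently, a matrix $W$ of $n-1$ independent centered rows with the same covariance.

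The density of this law of $z$ relative to $N(\sqrt s\,\nu\beta,I)$ is at most
$$(1-\mu^2)^{-1/2}\exp\{(\|Y\|-\sqrt n)^2/2\}=O_P(1).$$
It thus suffices to prove the claim, uniformly over estimators, when $z\sim N(\sqrt s\,\nu\beta,I)$.

**Step II: Second moment.** Let $\Pi$ be the posterior given $z$ alone. Let $\Lambda_\beta(W)$ be the likelihood ratio of $W$ relative to a standard Gaussian matrix. Under the latter law, a Gaussian integral and convexity give
$$\mathbb E\,\Lambda_\beta\Lambda_{\beta'}=(1-\mu^4\langle\beta,\beta'\rangle^2)^{-(n-1)/2}\le e^{sB\langle\beta,\beta'\rangle^2}.$$
Fix $u\in(0,1]$ and a unit estimator $\tilde\beta(z,W)$. Put $q=(1+u)\rho$ and
$$A=\{\beta:\langle\tilde\beta,\beta\rangle\ge\sqrt{q+u\rho}\},\qquad I=\int_A\Lambda_\beta\,d\Pi.$$
Then
$$(q+u\rho)I^2\le\Big\|\int_A\beta\Lambda_\beta\,d\Pi\Big\|^2\le qI^2+\iint\mathbf 1\{\langle\beta,\beta'\rangle>q\}\Lambda_\beta\Lambda_{\beta'}\,d\Pi\,d\Pi.$$
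The probability that $\beta\in A$ is the mean of $I$ over $z$ and a standard Gaussian $W$. Hence
$$\mathbb P(\beta\in A)^2\le(u\rho)^{-1}\,\mathbb E\big[e^{sB\bar\zeta^2}\mathbf 1\{\bar\zeta>q\}\big],\tag{B.2}$$
where $\bar\zeta$ is the average of $s$ independent copies of the variable $\zeta\in\{0,\pm1\}$ of Lemma A.1.

**Step III: The overlap tail.** We have $\mathbb E\zeta^2\le v:=C\rho$. For $x\in[q,1]$, Bennett's inequality gives $\mathbb P(\bar\zeta\ge x)\le e^{-s\Gamma(x)}$, where
$$\Gamma(x)=v\,h\Big(\frac{x-\mathbb E\zeta}v\Big),\qquad h(a)=(1+a)\log(1+a)-a.$$
Since $x-\mathbb E\zeta\ge ux/3$ and $h(a)/a$ increases, $\Gamma(x)\ge c_ux$.

If $Bx\le c_u/2$, it follows that $\Gamma(x)-Bx^2\ge c_ux/2$. Otherwise $x\gtrsim1/\log(1/\rho)$, so $\Gamma(x)\ge(1-o(1))x\log(1/\rho)$. The same inequality then follows from (4.1).

Summing over the at most $s$ positive values of $\bar\zeta$ bounds (B.2) by $s(u\rho)^{-1}e^{-c_us\rho/2}$. This tends to zero because $\rho\ge s^{-1/2}$ eventually. Applying the bound to $\pm\tilde\beta$ proves the theorem. ∎

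### B.3 Proof of Theorem 4.4

Let $S$ be the support of $\beta^*$ and let $m'=m+1/m$. Define $x_1$ by $\Psi(x_1-m')=\rho/m$. Since $\rho\sim e^{m^2-L}/2$ and $m^2\le(\frac23-\tau)L$, we have $(2+c)m\le x_1\lesssim\sqrt L$. Also,
$$e^{-x_1^2/2}\ge e^{-(x_1-m')^2-m'^2}\gtrsim\epsilon\rho/m^2,$$
so $p\Psi(x_1)\gtrsim s\rho/L^{3/2}\to\infty$.

If $F_N$ is the empirical distribution function of $N$ uniform variables, then $F_N(u)/u$ is a reverse martingale. Doob's inequality gives the classical bounds
$$\mathbb P\Big(\sup_u\frac{F_N(u)}u\ge K\Big)\le\frac1K,\qquad\mathbb P\Big(\inf_{u\ge u_0}\frac{F_N(u)}u\le\frac34\Big)\le\frac{16}{Nu_0}.$$
In (B.1), $\Delta/\sqrt s=o_P(1/m)$. So, with probability tending to one and for some $K=O_P(1)$,
$$\#\{j\in S:|z_j|>x\}\le Ks\Psi(x-m')\quad\text{for all }x\ge0,$$
$$\#\{j\notin S:|z_j|>x\}\ge p\Psi(x)\quad\text{for all }0\le x\le x_1.$$

On this event, take any $\psi=\psi_P$ and put $\tilde\psi(x)=\psi(\min\{x,x_1\})$. Integrate the two counts against the monotone functions $\tilde\psi$ and $\tilde\psi^2$, and apply Cauchy–Schwarz to the coordinates of $S$ beyond $x_1$. This gives
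$$|\langle\psi(z),\beta^*\rangle|\le K\sqrt s\int_0^\infty\tilde\psi(x)\phi(x-m')\,dx+\sqrt{K\rho/m}\,\|\psi(z)\|,$$
$$\|\psi(z)\|^2\ge p\int_0^\infty\tilde\psi^2\phi.$$
Since $x_1\ge2m'+\log m'+1$, Lemma A.3 applies to $\tilde\psi$ and $m'$. The squared cosine is therefore at most $CK^2\epsilon e^{m^2}(\log m)/m+2K\rho/m$, simultaneously for all $P$. ∎

## C Proofs of the Results in §2

### C.1 Proof of Lemma 2.1

Consider one coordinate, with $z>0$ by symmetry. Put $a=2\alpha^2$ and $\chi=\gamma/(1+mz)$. The hypotheses give $\eta(z+a)\le\chi$ and $T\eta^2z^2\le\chi$.

Let $r_t=z-\beta_t$, $a_t=2w_tv_t$ and $u_t=w_t^2+v_t^2=(\beta_t^2+a_t^2)^{1/2}$. Then
$$a_{t+1}=a_t(1-\eta^2r_t^2),\qquad r_{t+1}=r_t(1-h_t),\qquad h_t=2\eta u_t+\eta^2r_t\beta_t.$$
By induction, for $t\le T$,
$$0<r_t\le z,\qquad(1-\chi)a\le a_t\le a,\qquad2\eta u_t\le h_t\le2\eta u_t(1+\chi)\le3\chi.$$
The quantity $q_t=z\beta_t/(ar_t)$ starts at zero and satisfies
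$$q_{t+1}-q_t=\frac{z^2h_t}{ar_t(1-h_t)}=2\eta z\,e^{O(\chi)}\sqrt{q_t^2+(1+aq_t/z)^2}.$$
With $c_\pm=2\eta ze^{\pm C\chi}$, it follows that
$$q_t+c_-\sqrt{1+q_t^2}\le q_{t+1}\le(1+4\eta a)q_t+c_+\sqrt{1+q_t^2}.$$
For $x,h\ge0$, we have $\sinh(x+\log(1+h))\le\sinh x+h\cosh x\le\sinh(x+h)$. Induction now gives
$$\sinh\{T\log(1+c_-)\}\le q_T\le e^{2am}\sinh(Tc_+).$$
Both arguments equal $mze^{O(\chi)}$. Since $x\coth x\le1+x$, we get $q_T=e^{O(\gamma)}\sinh(mz)$. The claim follows from $1/\beta_T=1/z+1/(aq_T)$. ∎

### C.2 Proof of Lemma 2.2

Since $\mathbb E\sinh^2(mg)=e^{m^2}\sinh(m^2)$, (2.2) gives $\rho\le\epsilon\sinh(m^2)$. For bounded $m$, dominated convergence applied to $\sinh^2(mg)/m^2$ shows that the ratio of the two sides tends to one. In general,
$$\rho=\int_0^\infty\frac{b(z)}m(1-e^{-2mz})\phi(z-m)\,dz.$$
For $m\gtrsim1$, this gives $\rho\gtrsim b(m+1)/m\gtrsim\epsilon$.

Now let $m\to\infty$. For $z>0$, the ratio of $b(z)/m$ to $\sigma(m(z-z_0))$ lies in $[1-2e^{-2mz},1]$. Since $\sigma$ increases, the region $z\le1$ is negligible. Hence
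$$\rho\sim\bar\rho:=\mathbb E_m\sigma(m(z-z_0)),\qquad\rho\le\bar\rho\le\Psi(d_0/2)+e^{-md_0/2}\to0.\tag{C.1}$$
A change of measure gives
$$\bar\rho=\tfrac12\epsilon e^{m^2}\,\mathbb E_{2m}[1-\sigma(m(z-z_0))].$$
If $m^2\le(\frac23-\tau)L$, then $z_0-2m\to\infty$, so the last expectation tends to one.

If $m^2\ge(\frac23+\tau)L$, then $d=d_0$, and along subsequences $d/m\to a\in[0,1)$. In this case,
$$\bar\rho=\frac{\phi(d)}m\int\sigma(u)\,e^{-ud/m-u^2/(2m^2)}\,du.$$
For $a>0$, the integral tends to $\int\sigma(u)e^{-au}du=\pi/\sin(\pi a)$. For $a=0$, substituting $v=ud/m$ and using dominated convergence shows that it is $(1+o(1))m/d$. ∎
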